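\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Greedy Bargaining Dynamics in Exchange Networks\\ Can Take Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the undamped, sequential edge-balanced dynamics for Nash bargaining on graphs, under the greedy rule that always renegotiates a most unbalanced matched edge. We construct bipartite networks of bounded degree with $n$ matched edges, and stable initial outcomes, from which this rule needs $2^{\Omega(n)}$ updates to reach relative accuracy of order $1/n$, however ties are broken. The balanced outcome of these networks is unique, it has a relative gap of order $1/n$, and each of its Kleinberg--Tardos elementary graphs contains a single matched edge. Thus the exponential upper bound of Azar et al.\ is tight up to the constant in the exponent, and polynomial bounds for elementary graphs do not compose under greedy updates. With unit weights we obtain $2^{\Omega(n^{1/3})}$ updates for accuracy of order $n^{-2/3}$. For fixed relative accuracy $\epsilon\le 1/16$, the worst case over weighted networks with $N$ players and stable initial outcomes is $N^{\Theta(1/\epsilon)}$ for large $N$. The same bounds hold for Maschler's transfer scheme in assignment games.
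\end{abstract}

\section{Introduction}

In an exchange network, the players are the nodes of a graph and each may share the value of one incident edge with a neighbor. A balanced outcome is a stable set of such agreements in which every pair divides its value according to Nash's solution~\cite{N50}, with outside options supplied by the rest of the network. Kleinberg and Tardos (KT)~\cite{KT08} compute balanced outcomes by fixing the profits on a sequence of elementary graphs: paths, cycles, blossoms and bicycles. The players can also approach a balanced outcome by themselves, through repeated renegotiation within matched pairs. Azar et al.~\cite{ABCDP09} proved that this \emph{edge-balanced dynamics} converges when pairs renegotiate one at a time in an arbitrary order. Their bound on the number of updates is exponential, and they asked whether it can be made polynomial.

Draief and Vojnovi\'c~\cite{DV12} showed that the synchronous version of the dynamics has quadratic convergence time on each elementary graph with unit weights. They noted that a cubic bound for general graphs would follow if the elementary graphs were decoupled, and asked how strong the coupling is under a positive gap condition or a matching weight gap.

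We show that these polynomial bounds cannot be extended to cover both general graphs and general orders of updates. They fail for the \emph{greedy} order, in which the pair with the largest imbalance renegotiates next. Our lower bounds are for undamped updates, start from specially chosen stable outcomes, and hold for every way of breaking ties. Accuracy is measured relative to the largest edge weight, and $n$ is the number of matched edges.
\begin{itemize}
\item On bipartite networks of bounded degree, accuracy of order $1/n$ can require $2^{\Omega(n)}$ greedy updates. This happens even though each elementary graph has one matched edge and both gaps are at least of relative order $1/n$ (Theorem~\ref{thm:gap}). It matches the bound of~\cite{ABCDP09} up to the constant in the exponent.
\item With unit weights and degree at most seven, accuracy of order $n^{-2/3}$ can require $2^{\Omega(n^{1/3})}$ greedy updates (Theorem~\ref{thm:unit}).
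\item For fixed accuracy $\epsilon\le1/16$ and large $N$, the worst case over weighted networks with at most $N$ players and stable initial outcomes is $N^{\Theta(1/\epsilon)}$ greedy updates (Theorem~\ref{thm:degree}).
\end{itemize}
To our knowledge, these are the first superpolynomial lower bounds for edge balancing with equal bargaining powers. They do not apply to synchronous updates, which converge quickly in the first two examples.

\subsection{Outline of the Paper}
Section~\ref{sec:sys} defines the model and gives an upper bound valid for every order of updates. Section~\ref{sec:main} contains the lower bounds, with consequences for Maschler's transfer scheme and for Lipschitz learning. Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:conc} lists open questions. The circuit used for Theorem~\ref{thm:degree} is verified in the Appendix.

\section{System and Assumptions}
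\label{sec:sys}

\subsection{Stable and Balanced Outcomes}

Let $G=(V,E)$ be a simple graph with positive edge weights $w_{i,j}$, the largest of which is $W$. Let $M$ be a matching with $n$ edges. An \emph{outcome} on $M$ is a vector of profits $x\ge0$ with $x_i+x_j=w_{i,j}$ for $(i,j)\in M$ and $x_i=0$ for unmatched $i$. Along an edge $(i,k)\notin M$, player $i$ receives the \emph{offer} $w_{i,k}-x_k$. Her \emph{best alternative} $y_i$ is the maximum of these offers and $0$. The \emph{slacks} of an edge and of a player are
$$
s_{i,k}=x_i+x_k-w_{i,k},\qquad s_i=x_i-y_i=\min\Big(x_i,\min_{(i,k)\in E\setminus M}s_{i,k}\Big).
$$
An outcome is \emph{stable} if all edge slacks are nonnegative. It is \emph{balanced} if, in addition, $s_i=s_j$ for all $(i,j)\in M$. For every matching $M'$,
\begin{equation}
w(M')=\sum_{i\text{ covered by }M'}x_i-\sum_{e\in M'}s_e.
\label{eq:dual}
\end{equation}
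In particular, only a maximum-weight matching can carry a stable outcome.

\subsection{KT Decomposition and Gap Conditions}

The KT procedure decomposes a balanced outcome into elementary graphs $C_1,C_2,\ldots$ with slacks $\sigma_1\le\sigma_2\le\cdots$. The graph $C_q$ consists of matched edges whose players all have slack $\sigma_q$, together with the edges on which these players receive their best positive alternatives. Put $\sigma_0=0$. Following~\cite[Section~1.4.1]{KBBCM09}, the outcome has \emph{gap} $\sigma>0$ if, for every $q$, we have $\sigma_q-\sigma_{q-1}\ge\sigma$, and every edge outside $C_q$ that joins two nodes touched by $C_q$ has slack at least $\sigma_q+\sigma$. The \emph{matching weight gap} is the difference in weight between the best and the second best matching.

\subsection{Dynamics and Convergence}

For $(i,j)\in M$ let
\begin{equation}
(Tx)_i=\Big[\tfrac12(w_{i,j}+y_i-y_j)\Big]_0^{w_{i,j}},
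\label{eq:T}
\end{equation}
where the brackets denote truncation to $[0,w_{i,j}]$. Unmatched players keep profit $0$. One round of the \emph{synchronous} dynamics of~\cite{DV12} maps $x$ to $(1-\alpha)x+\alpha Tx$, where $0<\alpha\le1$. In the sequential dynamics of~\cite{ABCDP09}, an \emph{update} of one matched edge $(i,j)$ replaces $x_i,x_j$ by $(Tx)_i,(Tx)_j$. Its \emph{size} is $|(Tx)_i-x_i|$. The \emph{greedy dynamics} always performs an update of largest size. All our statements about it hold for every choice among ties.

At a stable outcome, an update transfers $|s_i-s_j|/2$ to the player with the smaller slack. The truncation is then inactive and stability is preserved. A stable outcome has \emph{accuracy} $\epsilon$ if no update has size larger than $\epsilon W$.

The map $T$ is nonexpansive in the maximum norm, because each $y_i$ is $1$-Lipschitz. An outcome that admits an update of size $\rho$ is therefore at distance at least $\rho/2$ from every balanced outcome on $M$. Hence our lower bounds also apply to convergence in distance.

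The following upper bound uses a variant of the potential argument in~\cite{ABCDP09}.

\begin{proposition}
\label{prop:upper}
Suppose that $G$ has degree at most $\Delta$. Starting from a stable outcome, any sequence of consecutive updates, each of size at least $\epsilon W$, has length at most $4n\Delta(4\Delta)^{1/(2\epsilon)}$.
\end{proposition}

\begin{proof}
List the profits of the matched players and the slacks of the edges outside $M$ that have a matched end. Let $\Phi$ be the sum of $(4\Delta)^{-q/(\epsilon W)}$ over the entries $q$ of this list. Then $0<\Phi\le2n\Delta$.

Consider an update of $(i,j)$ of size $\rho\ge\epsilon W$, where $s_j=s_i+2\rho$. At most $2\Delta$ entries change. The smallest of them equals $s_i$ before the update, and all of them are at least $s_i+\rho$ afterwards. So $\Phi$ drops by at least $\frac12(4\Delta)^{-s_i/(\epsilon W)}$. Finally, $2s_i\le s_i+s_j\le W$.
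\end{proof}

We will verify uniqueness of balanced outcomes with the next lemma.

\begin{lemma}
\label{lem:unique}
Let $x^*$ be a balanced outcome on $M$ at which all profits of matched players and all slacks of edges outside $M$ are at least $g>0$. Then the matching weight gap is at least $g$. If $x^*$ is also an isolated fixed point of $T$, then $G$ has no other balanced outcome.
\end{lemma}

\begin{proof}
A matching $M'\ne M$ contains an edge outside $M$ or misses a player covered by $M$. By (\ref{eq:dual}), $w(M')\le w(M)-g$. Thus any other balanced outcome $x'$ is on $M$ and is a fixed point of $T$. Let $D=\|x'-x^*\|_\infty$ and $0<\delta<D$. The outcomes within $\delta$ of $x^*$ and within $D-\delta$ of $x'$ form a nonempty compact convex set, which $T$ maps into itself. By Brouwer's theorem this set contains a fixed point, necessarily at distance exactly $\delta$ from $x^*$. Hence $x^*$ is not isolated.
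\end{proof}

\section{Greedy Dynamics for Coupled Elementary Graphs}
\label{sec:main}

Our networks are bipartite, and we call the two sides buyers and sellers. We arrange the matched edges in levels with well separated slacks, so that best alternatives always come from earlier levels. We then make each level oscillate twice as often as the previous one.

The difficulty is to make the greedy rule follow this pattern. An update in favor of a buyer never enlarges an update in favor of a seller, and vice versa. Consequently, the sizes of the updates at which the greedy dynamics reverses direction form a nonincreasing sequence. We use this monotonicity as a clock: every oscillation has a slowly shrinking amplitude, and the size of a pending update encodes the time at which it is due.

\subsection{Circuits}

A \emph{circuit} consists of finitely many \emph{sources}, which have fixed values, and \emph{gates}. A gate $v$ has two nonempty sets $I_v$ and $O_v$ of \emph{inputs}, which are sources or gates. It also has an integer \emph{rank} $r(v)$ larger than the ranks of its inputs, where sources have rank $0$. A \emph{state} $z$ assigns a value to each gate and its fixed value to each source. Updating $v$ replaces $z_v$ by its \emph{target}
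\begin{equation}
F_v(z)=\frac12\Big(\max_{u\in I_v}(z_u+\beta_{u,v})+\min_{u\in O_v}(z_u+\gamma_{u,v})\Big).
\label{eq:gate}
\end{equation}
The \emph{offsets} $\beta_{u,v}$ and $\gamma_{u,v}$ lie in $[-1,1]$. They are zero except in the proof of Theorem~\ref{thm:degree}. The greedy dynamics of a circuit updates a gate that maximizes $|F_v(z)-z_v|$.

Put
$$
\theta(t)=40-2t
$$
and fix $t^*\in(0,1]$. Suppose that each gate $v$ is given a right-continuous step function $\xi_v:[0,t^*)\to[-30,30]$ with finitely many jumps. For a source, let $\xi_v$ be its value, also assumed to lie in $[-30,30]$. A state $z$ is \emph{in transit at $t$} if $z_v\in\{\xi_v(t-),\xi_v(t)\}$ for all $v$. We call $\xi$ a \emph{timetable} if the following hold for every gate $v$ and every $t\in(0,t^*)$.
\begin{itemize}
\item[(A)] If $\xi_v$ jumps at $t$, then the jump has size at least $\theta(t)$, and $F_v(\xi(t))=\xi_v(t)$.
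\item[(B)] If $z$ is in transit at $t$, then $F_v(z)=\xi_v(t)$ or $|F_v(z)-z_v|<\theta(t)$.
\end{itemize}

\begin{lemma}
\label{lem:timetable}
Let $\xi$ be a timetable with $J$ jumps in total. Starting from $\xi(0)$, the first $J$ greedy updates all have size larger than $38$ and keep all values in $[-30,30]$.
\end{lemma}

\begin{proof}
Let $t$ be a jump time, and let $z\ne\xi(t)$ be in transit at $t$. Take a gate $v$ of least rank with $z_v\ne\xi_v(t)$. Its inputs agree with $\xi(t)$, so (A) gives $|F_v(z)-z_v|\ge\theta(t)$. The gate $v'$ chosen by the greedy rule therefore moves by at least $\theta(t)>38$. By (B), it moves to $\xi_{v'}(t)$. The new state is again in transit at $t$ and differs from $\xi(t)$ in one gate fewer.

Thus the dynamics passes from $\xi(t-)$ to $\xi(t)$ with exactly one update for each jump at $t$. Apply this to the jump times in increasing order.
\end{proof}

\subsection{A Doubling Circuit}

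For an integer $k$, let $\lambda(k)=2$ if $k$ is even and $\lambda(k)=3$ if $k$ is odd. For a level $l\ge0$ and a residue $c$ modulo $28$, put $h=2^{-l}$ and define
\begin{equation}
\xi_{l,c}(t)=
\begin{cases}
\phantom{-}20-(k-7)h, & k-14+\lambda(k)\le t/h<k,\\
-20+(k+7)h, & k\le t/h<k+14+\lambda(k),
\end{cases}
\label{eq:xi}
\end{equation}
where $k$ runs over the integers congruent to $c$ modulo $28$. We call values of the first kind \emph{high} and values of the second kind \emph{low}. A high value at $t$ or $t-$ is within $10h$ of $20-t$, and a low value is within $10h$ of $-(20-t)$. In particular, $|\xi_{l,c}|\le30$ on $[0,1)$. On that interval the functions of level $0$ are constant, with distinct integer values in $[-28,28]$:
\begin{equation}
\xi_{0,c}=27-c\quad(1\le c\le12),\qquad \xi_{0,c}=c-41\quad(13\le c\le28).
\label{eq:sources}
\end{equation}

Define $a_k=\lfloor k/2\rfloor-1$ and $b_k=\lceil k/2\rceil-6$. Then
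\begin{equation}
2a_k=k-\lambda(k),\qquad 2b_k=k-14+\lambda(k),\qquad a_k+b_k=k-7.
\label{eq:ab}
\end{equation}
Modulo $14$, both $a_k$ and $b_k$ depend only on $k$ modulo $28$.

A \emph{doubling circuit} of depth $L$ has no offsets, and its elements carry labels $(l,c,\nu)$, where $0\le l\le L$, $c$ is a residue modulo $28$, and $\nu$ is a sign. Every label occurs at least once. The elements of level $0$ are sources with values $\nu\xi_{0,c}$. The others are gates. A gate labelled $(l,c,+)$ has four inputs, with labels
$$
I:\ (l-1,a_c,+),\ (l-1,a_c+14,+),\qquad
O:\ (l-1,b_c,-),\ (l-1,b_c+14,-).
$$
For a gate labelled $(l,c,-)$, the roles of $a_c$ and $b_c$ are exchanged. In the \emph{basic} doubling circuit every label occurs once. It has $56L$ gates, and each element is an input of at most four gates.

\begin{lemma}
\label{lem:doubling}
In a doubling circuit of depth $L\ge1$, assign the function $\nu\xi_{l,c}$ to each element labelled $(l,c,\nu)$. This is a timetable on $[0,1)$ with at least $2^L$ jumps.
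\end{lemma}

\begin{proof}
At each time $k2^{-L}$, $0<k<2^L$, at least two gates of level $L$ jump. This gives at least $2(2^L-1)\ge2^L$ jumps.

Fix a gate of level $l\ge1$ and residue $c$, and fix $t\in(0,1)$. Write $h=2^{-l}$ and $\tau=t/h$. By (\ref{eq:xi}), the downward jump of $\xi_{l,c}$ at time $kh$ has size exactly $\theta(kh)$. The upward jump at time $(k-14+\lambda(k))h$ has size $\theta((k-14)h)$. Since $\theta$ is decreasing, both jumps are as large as (A) requires.

Consider a state in transit at $t$. For an integer $e$, let $m_e$ denote the larger of a value of $\xi_{l-1,e}$ and a value of $\xi_{l-1,e+14}$, each taken at $t$ or at $t-$. With $a=a_c$ and $b=b_c$, the target of our gate has the form $\nu(m_a-m_b)/2$. We may therefore assume that $\nu=+$. Denote the target by $F$ and the value of the gate by $z_v$.

We first describe $m_e$. For an integer $j$, define the \emph{window} $K_j=[2j,2j+2\lambda(j)]$. In the variable $\tau$, the high intervals of the two functions in $m_e$ are $[2j-28+2\lambda(j),2j)$, for $j\equiv e\pmod{14}$. They are separated by the windows $K_j$. When both values are low, the larger one belongs to the function that fell more recently. Hence, for some $j\equiv e\pmod{14}$, one of the following holds:
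\begin{itemize}
\item $m_e$ is low, $\tau\in K_j$, and $m_e=-20+2(j+7)h$;
\item $m_e$ is high, $\tau$ lies between $K_{j-14}$ and $K_j$ (end points allowed), and $m_e=20-2(j-7)h$.
\end{itemize}
If both values are taken at $t$, then $m_e$ is low whenever $\tau$ lies in such a window $K_j$ and is not its right end point.

Let $k$ run over the integers congruent to $c$ modulo $28$. The windows of $m_a$ are the $K_{a_k}$, and those of $m_b$ are the $K_{b_k}$. By (\ref{eq:ab}),
$$
K_{b_k}\subseteq[k-14+\lambda(k),\,k-5],\qquad [k-2,k+1]\subseteq K_{a_k}\subseteq[k-3,k+4].
$$
So the two families of windows are disjoint and alternate. This leaves three cases.

{\bf Case 1}: $m_b$ is low. Then $\tau\in K_{b_k}$ for some $k$, and this window lies between $K_{a_k-14}$ and $K_{a_k}$. Thus $m_a=20-2(a_k-7)h$ and $m_b=-20+2(b_k+7)h$, which gives
$$
F=20-(a_k+b_k)h=20-(k-7)h=\xi_{l,c}(t).
$$

{\bf Case 2}: $m_a$ is low. Then $\tau\in K_{a_k}$ for some $k$, and this window lies between $K_{b_k}$ and $K_{b_k+14}$. Thus $m_a=-20+2(a_k+7)h$ and $m_b=20-2(b_k+7)h$, which gives
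$$
F=-20+(a_k+b_k+14)h=-20+(k+7)h.
$$
If $\tau\ge k$, this equals $\xi_{l,c}(t)$. If $\tau<k$, then $z_v=20-(k-7)h$ and $|F-z_v|=\theta(kh)<\theta(t)$.

{\bf Case 3}: both are high. Both are then within $10$ of $20-t$, so $|F|\le10$. Since $l\ge1$, we have $|z_v|\le25$. Hence $|F-z_v|\le35<\theta(t)$.

This proves (B). To complete (A), take all input values at $t$. An upward jump occurs at the left end point of $K_{b_k}$, where Case~1 applies. A downward jump occurs at $\tau=k$, in the interior of $K_{a_k}$, where Case~2 applies. In both cases $F=\xi_{l,c}(t)$.
\end{proof}

\subsection{Networks with a Positive Gap}

We turn a circuit with largest rank $R$ and source values in $[-30,30]$ into a bipartite network. Put $W=200(R+1)$. Each gate $v$ becomes a buyer $B_v$ and a seller $S_v$, matched by an edge of weight $W$. A state $z$ corresponds to the outcome in which $B_v$ earns $W/2+z_v$ and $S_v$ earns $W/2-z_v$.

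For a gate $u\in I_v$, add the edge $(B_v,S_u)$ with weight $W-100r(v)+\beta_{u,v}$. For a gate $u\in O_v$, add the edge $(S_v,B_u)$ with weight $W-100r(v)-\gamma_{u,v}$. The resulting offers to $B_v$ and to $S_v$ are, respectively,
\begin{equation}
W/2-100r(v)+(z_u+\beta_{u,v})\qquad\text{and}\qquad W/2-100r(v)-(z_u+\gamma_{u,v}).
\label{eq:offers}
\end{equation}
If the input $u$ is a source, attach instead a new unmatched leaf to $B_v$ or $S_v$, by an edge whose weight is the corresponding quantity in (\ref{eq:offers}). The graph is simple, and all weights lie in $(0,W]$.

\begin{lemma}
\label{lem:network}
If all values of $z$ lie in $[-31,31]$, then the corresponding outcome is stable. Updating the matched edge of $v$ replaces $z_v$ by $F_v(z)$.
\end{lemma}

\begin{proof}
Every edge outside the matching has slack at least $100-31-31-1>0$. The offers (\ref{eq:offers}) are at least $W/2-100r(v)-32$, which is positive. Any other offer to $B_v$ or $S_v$ comes from a gate of larger rank and is at most $W/2-100r(v)-68$. So the best alternatives are found among the offers (\ref{eq:offers}). Substituting them into (\ref{eq:T}) gives $B_v$ the profit $W/2+F_v(z)$.
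\end{proof}

\begin{theorem}
\label{thm:gap}
For every $L\ge1$ there is a bipartite network with $n=60L+4$ matched edges, degree at most $60$ and integer weights of maximum $W=200(n+1)$, and there is a stable outcome $x$, with the following properties.
\begin{enumerate}
\item The balanced outcome is unique and has gap $70$. Each of its KT elementary graphs is a path with one matched edge. The matching weight gap is at least $70$.
\item From $x$, the synchronous dynamics with $\alpha=1$ reaches the balanced outcome within $n$ rounds. A suitable sequence of $n$ single updates also reaches it.
\item From $x$, the first $2^L$ greedy updates all have size larger than $38$.
\end{enumerate}
\end{theorem}

\begin{proof}
Start with the basic doubling circuit of depth $L$. We add auxiliary gates that stay idle throughout the timetable but determine the balanced outcome. For each sign $\nu$ and each $0\le l\le L$, add two gates $g_l^\nu$ and $\bar g_l^\nu$. For $l=0$, each of their input sets consists of a source of value $30\nu$. For $l\ge1$, both have $I=\{g_{l-1}^\nu\}$ and $O=\{\bar g_{l-1}^\nu\}$. For every original gate $v$ of level $l$, add $g_l^+$ to $I_v$ and $g_l^-$ to $O_v$.

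There are now $n=56L+4(L+1)$ gates. Give them the distinct ranks $1,\ldots,n$, each after its inputs, and form the network above. Its weights are integers by (\ref{eq:sources}). A player of an original gate has degree at most $1+3+4$. A player of an auxiliary gate has degree at most $1+1+2+56$.

Extend the timetable of Lemma~\ref{lem:doubling} by constants: $g_l^\nu$ and $\bar g_l^\nu$ have value $0$ for $l=0$ and value $-30\nu$ for $l\ge1$. Each auxiliary gate is then within $30$ of its target, so it satisfies (A) and (B). The targets of the original gates are unchanged, because their new inputs contribute $-30$ to a maximum and $30$ to a minimum. We thus have a timetable. Let $x$ be the outcome of its initial state. Item~3 follows from Lemmas~\ref{lem:timetable} and~\ref{lem:network}.

Since there are no offsets, all updates keep the values in $[-30,30]$. The equations $z_v=F_v(z)$ have a unique solution $z^*$, obtained in order of rank. It is reached by updating the gates once in that order, or by $n$ synchronous rounds. The corresponding outcome $x^*$ is balanced, which gives item~2. By Lemma~\ref{lem:network}, it is an isolated fixed point of $T$.

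In $z^*$, the auxiliary gates of sign $\nu$ have value $30\nu$, and so all original gates have value $0$. By (\ref{eq:offers}), the players of $v$ have slack $100r(v)$ if $v$ is auxiliary, and $100r(v)-30$ otherwise. These slacks are at least $70$ and differ pairwise by at least $70$. Lemma~\ref{lem:unique} gives uniqueness and the matching weight gap.

As the slacks are distinct, each elementary graph contains just one matched edge $(B_v,S_v)$. Each of its two players has a unique best alternative, so the elementary graph is a path on four nodes. The ends of this path are two leaves, or belong to $g_{l-1}^\nu$ and $\bar g_{l-1}^\nu$, or belong to $g_l^+$ and $g_l^-$. In no case are they adjacent. Since the network is bipartite, no further edge joins two of the four nodes. Thus the gap condition holds with $\sigma=70$.
\end{proof}

\noindent{\bf Observations.} The potential function in~\cite[Section~4]{ABCDP09} bounds the number of updates of size at least $\epsilon W$ by $O(2^{|V|+|E|}/\epsilon)$. Here $|V|+|E|=O(n)$ and $38/W=\Theta(1/n)$, so the greedy dynamics needs $2^{\Theta(n)}$ updates to reach accuracy $38/W$. Each elementary graph would be balanced by a single update if its ends were held fixed. The delay therefore comes entirely from the coupling. The initial profits are multiples of $2^{-L}$, so the example has polynomial bit length.

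\subsection{Unit Weights}

With unit weights, we can no longer use the weights to separate the slacks of different levels. Instead we replicate each gate at many profit levels, and let later gates take their inputs from increasingly distant copies.

\begin{theorem}
\label{thm:unit}
Let $L\ge1$ and $P=50L(L+1)+100$. There is a bipartite network with unit weights, degree at most $7$, a unique perfect matching with $n=\Theta(L^3)$ edges, and a unique balanced outcome. It has a stable outcome from which the first $2^L$ greedy updates all have size larger than $19/P$.
\end{theorem}

\begin{proof}
We describe the network by a directed graph on its matched pairs. An arc $u\to v$ stands for an edge between the seller of $u$ and the buyer of $v$. Write the profit of the buyer of $v$ as $\frac12+X_v/(2P)$, where $|X_v|\le P$. The arc $u\to v$ then has slack $(X_v-X_u)/(2P)$, and (\ref{eq:T}) becomes
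\begin{equation}
X_v\leftarrow\frac12\Big(\max_{u\to v}X_u+\min_{v\to u}X_u\Big).
\label{eq:unit}
\end{equation}
Here an empty maximum is $-P$ and an empty minimum is $P$.

Let $N_l=\sum_{j=l+1}^Lj$, so that $P=100(N_0+1)$. Form a doubling circuit with elements $(l,c,\nu,p)$, one for each label $(l,c,\nu)$ and each integer \emph{position} $p$ with $|p|\le N_l$. A gate of level $l$ and position $p$ takes its $I$-inputs at position $p-l$ and its $O$-inputs at position $p+l$. These exist because $N_{l-1}=N_l+l$.

The network has two kinds of pairs. The first kind forms a directed path, the \emph{ruler}, with pairs $q=-P+1,\ldots,P-1$, arcs $q\to q+1$, and $X_q=q$. We identify the source $(0,c,\nu,p)$ with the ruler pair $100p+\nu\xi_{0,c}$. The second kind has one pair for each gate $v$, with $X_v=100p+z_v$, where $p$ is the position of $v$. Add the arcs $u\to v$ for $u\in I_v$ and $v\to u$ for $u\in O_v$. The number of pairs is
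$$
n=2P-1+56\sum_{l=1}^L(2N_l+1)=\Theta(L^3).
$$
A player of a gate has degree at most $1+2+4$. The values (\ref{eq:sources}) are distinct, so a ruler pair represents at most one source of each sign. The positive source uses only its seller and the negative source only its buyer. Hence ruler players have degree at most $1+1+4$.

Suppose that $|z_v|\le30$ for all gates. Then $|X|<P$ and $X$ strictly increases along every arc, so all profits and all slacks of unmatched edges are positive. Consider a gate of level $l$ and position $p$. Its $I$-inputs have $X\ge100(p-l)-30$. Its other in-neighbors have position $p-l-1$, and so have $X\le100(p-l)-70$. Thus the maximum in (\ref{eq:unit}) is attained only in $I_v$. Symmetrically, the minimum is attained only in $O_v$. The update therefore sets $X_v=100p+F_v(z)$.

Next consider a ruler pair $q$ that represents a source of position $p$. It is not an end of the ruler. Its in-neighbors among the gates have $X\le100p-70<q-1$, and its out-neighbors among the gates have $X\ge100p+70>q+1$. Hence the gates do not affect the ruler, and all ruler updates have size zero.

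The network thus follows the greedy dynamics of the circuit, with sizes divided by $2P$. Lemmas~\ref{lem:timetable} and~\ref{lem:doubling} give the lower bound.

Finally, the unique solution of $z_v=F_v(z)$ has values in $[-28,28]$ and yields a balanced outcome $x^*$. The strict comparisons above persist near $x^*$. A nearby fixed point of $T$ therefore satisfies the linear path equations on the ruler, which force $X_q=q$. It then satisfies the circuit equations, and so equals $x^*$. Lemma~\ref{lem:unique} gives both uniqueness claims.
\end{proof}

\noindent{\bf Observations.} From the same initial outcome, the synchronous dynamics with $\alpha=1$ is exactly balanced after $L$ rounds. One can also keep the greedy dynamics at constant distance from the balanced outcome. Add a separate directed path of pairs $q=1,\ldots,P-1$ whose buyers initially earn $(q/P)^2$. Its updates have size $1/P^2$, so none is among the first $2^L$ greedy updates. During that time the middle buyer earns $1/4$, whereas her balanced profit is $1/2$.

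\subsection{Fixed Accuracy}

Proposition~\ref{prop:upper} gives a polynomial bound for each fixed $\epsilon$, with an exponent of order $1/\epsilon$. This order is necessary, because two ranks of gates with offsets can multiply the frequency by any factor $d$.

\begin{lemma}
\label{lem:multiply}
For all integers $d\ge2$ and $L\ge1$ there is a circuit with $36dL$ gates and largest rank $2L$ that has a timetable with at least $d^L$ jumps. Its network has $72d(L+1)$ players and degree at most $2d+4$.
\end{lemma}

The proof is in the Appendix.

\begin{theorem}
\label{thm:degree}
Let $0<\epsilon\le1/16$ and $L=\lfloor1/(16\epsilon)\rfloor$. For every integer $d\ge2$ there is a bipartite network with $72d(L+1)$ players and degree at most $2d+4$, and a stable outcome, from which the greedy dynamics needs at least $d^L$ updates to reach accuracy $\epsilon$.

Consequently, for all $N$ that are large enough in terms of $\epsilon$, the worst case over networks with at most $N$ players and stable initial outcomes is $N^{\Theta(1/\epsilon)}$ updates. The constants in the exponent are absolute.
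\end{theorem}

\begin{proof}
The network of Lemma~\ref{lem:multiply} has $W=200(2L+1)\le600L$, so $\epsilon W\le600/16<38$. The first claim follows from Lemmas~\ref{lem:timetable} and~\ref{lem:network}. For the second, take $d=\lfloor N/(72(L+1))\rfloor$, which exceeds $\sqrt N$ for large $N$, and note that $L\ge1/(32\epsilon)$. The matching upper bound is Proposition~\ref{prop:upper} with $n,\Delta\le N$.
\end{proof}

\subsection{Two Other Greedy Schemes}

A network defines a cooperative game in which the value $f(S)$ of a coalition $S$ is the largest weight of a matching inside $S$. For a bipartite network this is an assignment game. Put
$$
\Sigma_{i,j}=\max\Big\{f(S)-\sum_{k\in S}x_k:\ i\in S,\ j\notin S\Big\}.
$$
Maschler's transfer scheme~\cite{S68,FKK01} repeatedly chooses a pair that maximizes $\Sigma_{i,j}-\Sigma_{j,i}$ and moves half of this amount from $j$ to $i$. Its connection with edge balancing is known~\cite{BHIM10}, and we include the short argument.

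\begin{corollary}
The bounds on greedy updates in Theorems~\ref{thm:gap}--\ref{thm:degree} hold for the transfers of Maschler's scheme. In particular, the scheme can need $2^{\Omega(N^{1/3})}$ transfers to reach accuracy of order $N^{-2/3}$ in an $N$-player assignment game with pair values in $\{0,1\}$, starting in the core.
\end{corollary}

\begin{proof}
Let $x$ be stable. By (\ref{eq:dual}), no coalition has positive excess, so $x$ is in the core. If $i$ and $j$ are not matched to each other, then $\Sigma_{i,j}=0$, attained by $i$ together with her partner, if any. If they are matched, a matching that avoids $j$ either misses $i$ or covers her by an edge outside $M$. Hence $\Sigma_{i,j}\le-s_i$, and equality is attained by $i$ alone or with her best alternative. The scheme therefore coincides with the greedy dynamics.
\end{proof}

In Lipschitz learning, the values at some boundary vertices of a graph are fixed. An update replaces the value at an interior vertex by the average of the largest and smallest neighboring values. For a connected graph with $N$ interior vertices and values in $[0,1]$, round-robin updates come within $\epsilon$ of the fixed point after at most $N+2N^3\log(N/\epsilon)$ steps~\cite[Proposition~1.8]{ANP25}. Always choosing the largest update can be much slower.

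\begin{corollary}
For every $L\ge1$ there is a connected graph with $\Theta(L^3)$ vertices and degree at most $8$, with boundary and initial values in $[0,1]$, on which the first $2^L$ greedy updates of Lipschitz learning all have size $\Omega(L^{-2})$.
\end{corollary}

\begin{proof}
Put $e_l=L+1-l$. Form a doubling circuit with elements $(l,c,\nu,p)$, where $|p|\le\sum_{j=l+1}^Le_j$. A gate takes its $I$-inputs at position $p+e_l$ and its $O$-inputs at position $p-e_l$. Join each gate to its inputs, let the sources be the boundary, and give each element $v$ the value $100p+z_v$.

The neighbors of a gate at the next level have positions $p\pm(e_l-1)$. While $|z|\le30$, its largest neighbor is therefore in $I_v$ and its smallest in $O_v$. Its update thus replaces $z_v$ by $F_v(z)$, and Lemmas~\ref{lem:timetable} and~\ref{lem:doubling} apply. If there are several components, link them in a row by new vertices, each adjacent to two boundary vertices and holding their average. These vertices never move. Finally, rescale the range of values, which has length $O(L^2)$, to $[0,1]$.
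\end{proof}

\section{Related Work}
\label{sec:related}

Balanced outcomes and the renegotiation process go back to Rochford~\cite{R84} and to Cook and Yamagishi~\cite{CY92}. The closest result to ours is the exponential upper bound of Azar et al.~\cite{ABCDP09}, which allows any order of updates. Theorem~\ref{thm:gap} shows that it cannot be made polynomial in that generality. Those authors also proposed a uniformly random order, to which our lower bounds do not apply.

Draief and Vojnovi\'c~\cite{DV12} analyzed the elementary graphs by spectral methods. Celis, Devanur and Peres~\cite{CDP10} used random-turn games to obtain a tight polynomial bound for a class of unweighted graphs. Kanoria~\cite{K10} proved that synchronous updates with $\alpha=1/2$ reach accuracy $\epsilon$ from any stable outcome in $O(1/\epsilon^2)$ rounds. This amounts to $O(n/\epsilon^2)$ edge updates, in contrast with Theorem~\ref{thm:degree}. Kanoria et al.~\cite{KBBCM09} introduced the gap condition for a different synchronous process. They showed that it approximately decouples the elementary graphs, giving convergence in time polynomial in the network size and $W/\sigma$ when the balanced outcome is unique. Theorem~\ref{thm:gap} rules out such a conclusion for greedy edge balancing.

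Exponentially slow examples were previously given by Kanoria~\cite{K10} and Bayati et al.~\cite{BBCKM15}. They use unequal bargaining powers, and their updates are exponentially small. Our examples use equal powers, remain stable throughout, and make exponentially many updates of inverse polynomial size.

Convergence of transfer schemes was proved by Stearns~\cite{S68}; see also Faigle, Kern and Kuipers~\cite{FKK01}. Bateni et al.~\cite{BHIM10} related network bargaining to the core and the prekernel. Amir, Nazarov and Peres~\cite{ANP25} proved polynomial bounds for Lipschitz learning with random and round-robin updates.

Our examples are in the spirit of the Klee--Minty construction~\cite{KM72}, where each added component doubles the length of a greedy run. A gate that waits until both of its sides agree resembles Muller's C-element from asynchronous circuit design~\cite{MB59}. The replication used for Theorem~\ref{thm:unit} is a truncated form of the standard covering graph construction.

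\section{Conclusion}
\label{sec:conc}

Under greedy updates, the coupling between KT elementary graphs can make the edge-balanced dynamics exponentially slow. Neither bounded degree together with both gap conditions, nor unit weights, suffices for a polynomial bound. For weighted networks, our lower bounds match the upper bounds up to constants in the exponent, both in the network size and in the accuracy.

Three questions remain open. We do not know whether the exponent $n^{1/3}$ for unit weights can be raised to $n$. Our timetables rely on full updates, so they do not cover a greedy rule with a fixed damping factor $\alpha<1$. Finally, the constructions use exponentially small differences between update sizes, and it would be interesting to know whether a small random perturbation of the weights restores polynomial convergence.

\section{Appendix}

We prove Lemma~\ref{lem:multiply}. The circuit alternates between gates that turn square waves into short pulses and gates that combine these pulses into faster square waves.

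\subsection{The Timetable}

For $0\le l\le L$ let $h_l=d^{-l}/(12d)$, and let $t^*=h_0$. Fix $l$, and write $h=h_l$ and $\tau=t/h$. For a residue $c$ modulo $12d$, with $k$ running over its representatives, define
$$
Q_{l,c}(t)=
\begin{cases}
\phantom{-}20-(k-3d)h,& k-6d\le\tau<k,\\
-20+(k+3d)h,& k\le\tau<k+6d,
\end{cases}
$$
$$
\Pi_{l,c}(t)=
\begin{cases}
\phantom{-}20-(k-3d)h,& k-2\le\tau<k,\\
-20+(k+3d)h,& k\le\tau<k+12d-2.
\end{cases}
$$
High values at $t$ or $t-$ are within $1$ of $20-t$, and low values are within $1$ of $-(20-t)$. Also $Q_{l,c+6d}=-Q_{l,c}$. A jump at time $t$ has size exactly $\theta(t)$, except that the upward jumps of $\Pi_{l,c}$ are larger.

The circuit has \emph{waves} $(l,c)$, for $0\le l\le L$, with rank $2l$ and function $Q_{l,c}$. The waves of level $0$ are constant on $[0,t^*)$ and serve as sources. It also has \emph{pulses} $(l,c,\pm)$, for $0\le l<L$, with rank $2l+1$ and functions $\pm\Pi_{l,c}$. There are $36dL$ gates. Two waves of level $L$ jump at each time $kh_L$ with $0<k<d^L$, which gives at least $d^L$ jumps. It remains to specify the inputs and to check the conditions on targets in (A) and (B). In each check, $z$ is a state in transit at $t$, $v$ is the gate under consideration, and $F$ is its target.

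\subsection{Pulses}

For $v=(l,c,+)$, let $u$ and $u'$ be the waves $(l,c-1)$ and $(l,c-2+6d)$, and set
$$
F=\tfrac12\Big(z_u+\min\big(z_u+2h,\ z_{u'}+(6d-3)h\big)\Big).
$$
In the following cases $k\equiv c\pmod{12d}$.

{\bf Case 1}: $z_u$ is low. Then $\tau\in[k-1,k-1+6d]$ for some $k$, and $z_u=-20+(k-1+3d)h$. The value $z_{u'}$ is high or equals $z_u+(6d-1)h$. Hence $F=z_u+h=-20+(k+3d)h$. If $\tau\ge k$, this is $\Pi_{l,c}(t)$. If $\tau<k$, then $|F-z_v|=\theta(kh)<\theta(t)$.

{\bf Case 2}: both inputs are high. Then $\tau\in[k-2,k-1]$ for some $k$. We have $z_u=20-(k-1-3d)h$ and $z_{u'}+(6d-3)h=z_u-2h$. Hence $F=z_u-h=\Pi_{l,c}(t)$.

{\bf Case 3}: $z_u$ is high and $z_{u'}$ is low. Then $|F|\le2$ and $|F-z_v|\le23$.

This proves (B). With inputs taken at $t$, Case~2 applies at each upward jump and Case~1 at each downward jump, which proves (A).

For the pulse $(l,c,-)$, exchange $I$ and $O$, negate the offsets, and shift the indices of the input waves by $6d$. This negates all functions and the target, so (A) and (B) hold again.

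\subsection{Waves}

Let $v$ be the wave $(l,c)$ with $l\ge1$ and $0\le c<12d$. We now measure time in the unit $H=h_{l-1}=dh_l$ and write $\tau=t/H$. Put $\rho=c/d-6$ and $a=\lfloor\rho\rfloor+1$, so that $a-1\le\rho<a$. For every integer $j$,
\begin{equation}
Q_{l,c}(t)=(-1)^j\big(20-(\rho+6j+3)H\big)\qquad\text{if }\rho+6j\le\tau<\rho+6j+6.
\label{eq:wave}
\end{equation}

For an integer $e$, take a value at $t$ or $t-$ from each of the $d$ functions $\Pi_{l-1,e'}$ with $e'\equiv e\pmod{12}$. Let $D_e$ be the maximum of these values minus $3dH$. When all of them are low, the maximum belongs to the function that fell last. So, for some $k\equiv e\pmod{12}$, one of the following holds:
\begin{itemize}
\item $D_e$ is high, $\tau\in[k-2,k]$, and $D_e=20-kH$;
\item $D_e$ is low, $\tau\in[k,k+10]$, and $D_e=-20+kH$.
\end{itemize}

Let $\beta=(2\rho-2a+9)H\in[7H,9H)$ and define
$$
\mu_j=\max(D_{a+6j},\ D_{a+6j+3}+\beta),\qquad F=\tfrac12(\mu_0-\mu_1).
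$$
Note that $\mu_j$ depends only on the parity of $j$. This target has the form (\ref{eq:gate}). The set $I_v$ consists of the positive pulses of level $l-1$ with index congruent to $a$ or $a+3$ modulo $12$. The set $O_v$ consists of the negative ones with index congruent to $a+6$ or $a+9$. All offsets lie in $[-1,1]$.

The intervals $[a+3i-2,a+3i]$, for integer $i$, are disjoint. Hence at most one of $D_a,D_{a+3},D_{a+6},D_{a+9}$ is high.

{\bf Case 1}: $D_{a+6j}$ is high and $\tau\in[a+6j-2,a+6j]$. Then
$$
\mu_j=20-(a+6j)H,\qquad \mu_{j+1}=-20+(a+6j-3)H+\beta.
$$
Hence $(-1)^jF=20-(\rho+6j+3)H$. If $\tau\ge\rho+6j$, then $F=Q_{l,c}(t)$ by (\ref{eq:wave}). Otherwise $|F-z_v|=\theta((\rho+6j)H)<\theta(t)$.

{\bf Case 2}: $D_{a+6j+3}$ is high and $\tau\in[a+6j+1,a+6j+3]$. This lies strictly inside the interval in (\ref{eq:wave}). Both $F$ and $z_v$ are within $2$ of $(-1)^j(20-t)$, so $|F-z_v|\le4$.

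{\bf Case 3}: all four are low. Then $|F|\le2$ and $|F-z_v|\le23$.

This proves (B). Each jump time $\rho+6j$ lies strictly inside $[a+6j-2,a+6j]$, so Case~1 applies there and gives (A).

Finally, we count players and degrees in the network. Only the $24d$ pulses of level $0$ have sources as inputs, and each needs three leaves. So there are $72dL+72d$ players. A player of a wave has her partner, $2d$ edges to its inputs, and at most three edges to later pulses. A player of a pulse has her partner, at most two edges to its inputs, and at most $2d$ edges to later waves, since each residue of $a$ modulo $12$ arises from $d$ values of $c$. The degree is therefore at most $2d+4$. This completes the proof of Lemma~\ref{lem:multiply}.\qed

\end{document}
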